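\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\im}{im}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\cY}{\mathcal Y}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title{\bf A Lossless LMI Hierarchy for Gain-Scheduling $\cH_2$ Control\\
with Set-Based White Noise and Operator Uncertainty}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

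\begin{abstract}
We study $\cH_2$ synthesis for discrete-time linear fractional transformation
(LFT) systems. Performance is measured by Paganini's set-based white-noise norm,
and the uncertainty blocks are causal linear time-varying contractions. Wu
recently gave sufficient linear matrix inequality (LMI) conditions for this
problem. For gain-scheduled output feedback, we give a hierarchy of LMIs whose
values decrease to the optimum over LFT controllers of every order, with any
number of copies of the uncertainty. If the optimum is finite, three plant
channels have no unit-circle zeros, and a rank condition holds, the error at
level $N$ is $O(N^{-2})$. This exponent is sharp. For robust state feedback
without disturbance feedthrough, we give one finite LMI system that is necessary
for every linear time-invariant controller. It is also sufficient when the
uncertainty and the disturbance enter along independent directions. Examples show
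that the earlier bounds can exceed the optimum by an arbitrarily large factor, and
that no finite LMI system with rational coefficients can replace the hierarchy.
\end{abstract}

\section{Introduction}

The $\cH_2$ norm measures the response of a linear time-invariant (LTI) system to
white noise. Paganini \cite{Pag99,Pag99a} extended it to uncertain systems by
taking the worst case over signals with an almost flat spectrum. For structured
time-varying operator uncertainty, he obtained an exact convex analysis test. In
state space this test has two Lyapunov matrices, $P_-$ and $P_+$. Both multiply
the controller, so the usual linearizing substitutions do not apply.

Wu \cite{Wu26} tied the two matrices to a common slack variable. This gives
sufficient LMIs for robust state feedback \cite[Theorem~1]{Wu26} and for
gain-scheduled output feedback \cite[Theorem~2]{Wu26}, with no estimate of the
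distance to the optimum. The closest earlier work is that of D'Andrea
\cite{DAn95,DAn97,DAn01}. He brought correlation constraints on the disturbance
into LMI synthesis and obtained robust $\cH_2$ controllers in certain cases.
Scheduling on a copy of the uncertainty is due to Packard \cite{Pac94} and to
Apkarian and Gahinet \cite{ApG95}. Veenman and Scherer \cite{VeS14} combined it
with dynamic multipliers. Locally optimal structured designs for worst-case white
noise are computed in \cite{SEW23}. The convex methods of \cite{CoH11,RoS22}
optimize upper bounds on other robust $\cH_2$ measures.

This paper improves both theorems of \cite{Wu26}.
\begin{itemize}
\item Theorem~\ref{thm:sf} treats state feedback without disturbance feedthrough.
When the uncertainty and the disturbance enter along independent directions, one
LMI system without a slack variable gives the exact optimum over all finite-order
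LTI controllers. Controllers of the order of the plant suffice.
\item Theorem~\ref{thm:gs} gives a necessary and sufficient condition for
gain-scheduled output feedback, in the form of an LMI hierarchy. It needs no rank
or regularity assumption.
\item Theorem~\ref{thm:rate} bounds the error at level $N$ by $O(N^{-2})$ for
feasible problems that satisfy the rank assumptions (A3) and (A4).
Theorem~\ref{thm:ex} shows that this exponent cannot be improved.
\end{itemize}
The derivation of a single level combines the ideas of D'Andrea and Packard with a
partial inversion of the Lyapunov matrix, as in Scherer \cite{Sch00}. We claim no
novelty for these devices. The main new arguments are the state-feedback
construction and the two-sided error estimate. The estimate uses the Jackson
kernel, which also gives quadratic rates in polynomial optimization \cite{KHL16}.
It needs no smoothness of an optimal controller, nor even its existence. This
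matters because optimal controllers in related problems are not rational
\cite{KHMH24,MKHH24}.

All necessity statements concern the set-based norm and operator uncertainty, as
defined in \cite[Section~2]{Wu26} and recalled below. For memoryless real
parameters, our designs remain valid but need not be optimal.

{\bf Notations}. Signals and constant matrices are real, $x^+(k)=x(k+1)$, and
$(a,b)$ is a stacked column. We write $|v|_P^2=v^*Pv$, and $\|\cdot\|_P$ for the
corresponding $\ell_2$ norm. A $\star$ marks a block fixed by symmetry. Empty
blocks are allowed. Transfer matrices are evaluated at $z=e^{j\omega}$, and
$\av f=\frac1{2\pi}\int_0^{2\pi}f\,d\omega$. The set $\cY_N$ consists of the
functions $\sum_{|\tau|\le N}Y_\tau z^{-\tau}$ with real coefficients
$Y_\tau=Y_{-\tau}^T$. We use two least-squares identities. If $\Omega,\Omega_i>0$,
the columns of $\cN$ are a basis of $\ker\cB^T$, and $\sum F_i\Omega_iF_i^T>0$, then
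\begin{align}
\min_u|c+\cB u|^2_{\Omega^{-1}}&=|\cN^Tc|^2_{(\cN^T\Omega\cN)^{-1}},\label{ls1}\\
\min\Big\{\sum|a_i|^2_{\Omega_i^{-1}}:\sum F_ia_i=c\Big\}
&=|c|^2_{(\sum F_i\Omega_iF_i^T)^{-1}}.\label{ls2}
\end{align}

Section~\ref{sec:ana} collects the analysis results. Sections~\ref{sec:sf} and
\ref{sec:gs} treat state feedback and gain scheduling. Section~\ref{sec:rate}
proves the error bound, Section~\ref{sec:ex} solves two examples, and
Section~\ref{sec:conc} concludes.

\section{Robust $\cH_2$ Performance Analysis}\label{sec:ana}

We begin with the system
\begin{equation}\label{sys}
\mat{x^+\\q\\e}=\cA x+\cB_0p+\cB_1d,\quad p=\Delta q,\qquad
\cA=\mat{A\\C_0\\C_1},\quad \cB_i=\mat{B_i\\D_{0i}\\D_{1i}},
\end{equation}
where $x(0)=0$ and $x,p,d,e$ have dimensions $n,n_p,n_d,n_e$. Put
$E=\mat{I&0&0}^T$, partitioned like $\cA$. The uncertainties and scalings are
\begin{align*}
\boldsymbol\Delta&=\{\diag_i(I_{m_i}\otimes\Delta_i):
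\Delta_i\text{ linear and causal on }\ell_2^{r_i},\ \|\Delta_i\|\le1\},\\
\cD&=\{\diag_i(X_i\otimes I_{r_i}):X_i=X_i^T>0\text{ of size }m_i\}.
\end{align*}
This covers repeated scalar blocks ($r_i=1$) and full blocks ($m_i=1$). Let
$M=[M_{ij}]_{i,j=0,1}$ be the transfer matrix from $(p,d)$ to $(q,e)$. The system
is \emph{robustly stable} if $A$ is Schur and $I-\Delta M_{00}$ has a bounded
causal inverse for each $\Delta\in\boldsymbol\Delta$. We then write
$\mathbf T_\Delta$ for the map $d\mapsto e$.

Let $\mathcal W_\eta$ consist of the signals with $\|d\|^2=n_d$ for which all
entries of $\frac1{2\pi}\int_0^s(\hat d\hat d^*-I)\,d\omega$ have modulus below
$\eta$ for $0\le s\le2\pi$. After rescaling the signals, the norm of
\cite{Pag99,Wu26} is
\[
\|\mathbf T\|_2=\lim_{\eta\to0}\ \sup_{d\in\mathcal W_\eta}\|\mathbf Td\|.
\]
The system \emph{has performance $\gamma$} if it is robustly stable and
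$\sup_\Delta\|\mathbf T_\Delta\|_2<\gamma$.

Call a sequence of signals $d_\nu$ \emph{white} if $d_\nu\in\mathcal W_{\eta_\nu}$
with $\eta_\nu\to0$. Define
\[
c_\tau(d)=\sum_kd(k+\tau)d(k)^T-\delta_{\tau0}\frac{\|d\|^2}{n_d}I,\qquad\tau\ge0.
\]
If $\|d_\nu\|^2=n_d$, the sequence is white exactly when $c_\tau(d_\nu)\to0$ for
every $\tau$. Indeed, both statements say that the positive measures
$\hat d_\nu\hat d_\nu^*\,d\omega$ converge weakly to $I\,d\omega$. Their
distribution functions then converge uniformly because the limit has no atoms.

The next two lemmas are versions of Paganini's results \cite{Pag99,Pag99a}. We
prove them because we need discrete time and the repeated full blocks that
scheduling creates. The necessity argument follows the method of
\cite{MeT93,Sha94}.

\begin{lem}\label{lem:fdi}
System \eqref{sys} has performance $\gamma$ if and only if $A$ is Schur and there
are $X\in\cD$ and a continuous Hermitian $Y$ with $\av{\tr Y}<\gamma^2$ and
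\begin{equation}\label{fdi}
M^*\diag(X,I)M<\diag(X,Y)\quad\text{for all }\omega.
\end{equation}
In that case one can take $Y\in\cY_N$ for some $N$.
\end{lem}

\begin{proof}
Suppose \eqref{fdi} holds. Since $X^{1/2}$ commutes with $\Delta$, the small gain
theorem gives robust stability, and $\|p\|_X\le\|q\|_X$. Hence
$\|e\|^2\le\av{\hat d^*Y\hat d}$. The right side tends to $\av{\tr Y}$ along every
white sequence.

Conversely, choose $\gamma_1$ with
$\sup_\Delta\|\mathbf T_\Delta\|_2<\gamma_1<\gamma$. Let $\mathrm{Gr}_i(q)$ be the
$m_i\times m_i$ Gram matrix of the components of $q$ that belong to the copies of
$\Delta_i$. To a finitely supported $w=(p,d)$ with response $(q,e)=Mw$, assign
\[
\Big(\big(\mathrm{Gr}_i(q)-\mathrm{Gr}_i(p)\big)_i,\quad
\|e\|^2-\gamma_1^2\|d\|^2/n_d,\quad\big(c_\tau(d)\big)_{\tau\le N}\Big).
\]
Let $\mathcal R_N$ be the closure of these values for $\|w\|=1$. It is compact. It
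is also convex: add $\sqrt t\,w_1$ to a delayed copy of $\sqrt{1-t}\,w_2$, and let
the delay grow, so that the cross terms vanish. Let $\mathcal S_N$ be the closed
cone on which the first two components are nonnegative and the third is zero.

Suppose $\mathcal R_N\cap\mathcal S_N=\emptyset$ for some $N$. Then some linear
functional is nonnegative on $\mathcal S_N$ and negative on $\mathcal R_N$. Its
coefficients on the first two components are $X_i\ge0$ and $\lambda\ge0$. By
compactness we may perturb them to be positive definite, and then scale to
$\lambda=1$. This gives
\[
\|q\|_X^2-\|p\|_X^2+\|e\|^2-\av{\hat d^*Y\hat d}\le-\epsilon\|w\|^2
\]
for some $\epsilon>0$ and $Y\in\cY_N$. The terms $c_\tau$ contribute nothing to the
mean trace of $Y$, so $\av{\tr Y}=\gamma_1^2$. Thus \eqref{fdi} holds.

It remains to rule out that the sets meet for every $N$. In that case there are
finitely supported unit vectors $w_\nu$ with
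\[
\mathrm{Gr}_i(p_\nu)\le\mathrm{Gr}_i(q_\nu)+\tfrac1\nu I,\qquad
\|e_\nu\|^2\ge\gamma_1^2\|d_\nu\|^2/n_d-\tfrac1\nu,\qquad
\|c_\tau(d_\nu)\|\le\tfrac1\nu\quad(\tau\le\nu).
\]
Choose $h_\nu$ so that $w_\nu$ vanishes from time $h_\nu-\nu$ on, and the part of
$Mw_\nu$ from time $h_\nu$ on has norm at most $1/\nu$. Let the columns of
$\mathsf P_i$ and $\mathsf Q_i$ be the $m_i$ components of $p_\nu$ and $q_\nu$,
restricted to $[0,h_\nu)$. Then
$\mathsf P_i^T\mathsf P_i\le\mathsf Q_i^T\mathsf Q_i+\frac2\nu I$. Hence
$\mathsf P_i=\Theta_{i\nu}\mathsf Q_i+\sqrt{2/\nu}\,\Theta'_{i\nu}$ for a
contraction $\mat{\Theta_{i\nu}&\Theta'_{i\nu}}$.

Divide the time axis into consecutive intervals, the $\nu$th consisting of $\nu$
periods of length $h_\nu$. Let $\tilde w_\nu$ equal $w_\nu/\sqrt\nu$ on each period
of the $\nu$th interval, and zero elsewhere. Then $\|\tilde w_\nu\|=1$ and
$c_\tau(\tilde d_\nu)=c_\tau(d_\nu)$ for $\tau\le\nu$. The response
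$(\tilde q_\nu,\tilde e_\nu)$ is within $\nu^{-1/2}$ of the corresponding
repetition of the truncated response.

Define $\Delta_i$ on the $\nu$th interval as follows. Its output is zero on the
first period. On each later period it is $\Theta_{i\nu}$ applied to the input on
the preceding period. This defines a single $\Delta\in\boldsymbol\Delta$, and
$\|\tilde p_\nu-\Delta\tilde q_\nu\|=O(\nu^{-1/2})$. Robust stability gives
\[
\tilde p_\nu=(I-\Delta M_{00})^{-1}\Delta M_{01}\tilde d_\nu+o(1),\qquad
\tilde e_\nu=\mathbf T_\Delta\tilde d_\nu+o(1).
\]
Since $\|\tilde w_\nu\|=1$, the first relation forces
$\liminf\|\tilde d_\nu\|>0$. Thus $\sqrt{n_d}\,\tilde d_\nu/\|\tilde d_\nu\|$ is
white. The second relation gives $\|\mathbf T_\Delta\|_2\ge\gamma_1$, a
contradiction.
\end{proof}

For $J\in\cD$, write $\Lambda(P)=\diag(P,J,I)-\cA P\cA^T-\cB_0J\cB_0^T$.

\begin{lem}\label{lem:ss}
Let $D_{01}=0$ and $D_{11}=0$. If \eqref{sys} has performance $\gamma$, there are
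$J\in\cD$ and $P_+>P_->0$ with $\Lambda(P_\pm)>0$ and
$\tr B_1^T(P_+-P_-)^{-1}B_1<\gamma^2$.
\end{lem}

\begin{proof}
Take $X,Y$ from Lemma~\ref{lem:fdi}. Put $J=X^{-1}$, $C=\mat{C_0^T&C_1^T}^T$,
$\Phi=C(zI-A)^{-1}$ and
\[
\Psi_\epsilon=\mat{\Phi&I}\big(\Lambda(P)-\epsilon I\big)\mat{\Phi&I}^*.
\]
This does not depend on $P$, because $\mat{\Phi&I}\cA=z\Phi$. By Schur
complements, \eqref{fdi} says that $\Psi_0>0$ and
$Y>B_1^T\Phi^*\Psi_0^{-1}\Phi B_1$. So for small $\epsilon>0$ we have
$\Psi_\epsilon>0$ and $\av{\tr B_1^T\Phi^*\Psi_\epsilon^{-1}\Phi B_1}<\gamma^2$.

Since $A$ is Schur and $\Psi_\epsilon>0$ on the circle, the associated Riccati
equation has a stabilizing solution \cite{Mol75}. That is, there are a symmetric
$P_-$, a matrix $K$ and $\Theta>0$ such that $A_0=A-KC$ is Schur and
\[
\Lambda(P_-)-\epsilon I=\mat{K\\I}\Theta\mat{K\\I}^T.
\]
Thus $\Lambda(P_-)>0$. Its leading block gives $P_->AP_-A^T$, so $P_->0$.

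Now $\Psi_\epsilon=(I+\Phi K)\Theta(I+\Phi K)^*$, so the mean trace above is the
squared $\cH_2$ norm of $\Theta^{-1/2}C(zI-A_0)^{-1}B_1$. Hence some $\Sigma>0$
satisfies $\tr B_1^T\Sigma^{-1}B_1<\gamma^2$ and
$A_0^T\Sigma^{-1}A_0+C^T\Theta^{-1}C<\Sigma^{-1}$. Equivalently,
\[
\diag(\Sigma,\Theta)>\mat{A_0\\C}\Sigma\mat{A_0\\C}^T.
\]
Multiply by $\left[\begin{smallmatrix}I&K\\0&I\end{smallmatrix}\right]$ on the left
and by its transpose on the right. The result is
$\Lambda(P_-+\Sigma)>\epsilon I$, so we take $P_+=P_-+\Sigma$.
\end{proof}

\section{Robust $\cH_2$ State-Feedback Control}\label{sec:sf}

From now on the plant is
\begin{equation}\label{plant}
(x^+,q,e)=\cA x+\cB_0p+\cB_1d+\cB_2u,\qquad y=C_2x+D_{20}p+D_{21}d,\qquad p=\Delta q.
\end{equation}
Let the columns of $\cN_u$ be a basis of $\ker\cB_2^T$. In this section only, $y=x$
and we use the following assumptions.
\begin{description}
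\item[(A1)] $D_{01}=0$ and $D_{11}=0$.
\item[(A2)] $\im B_0\cap\im B_1=\{0\}$.
\end{description}
The first is also made in \cite{Wu26}. The second holds for generic $B_0,B_1$ when
$n_p+n_d\le n$. It lets a dynamic controller recover $B_1d$ with a delay of one
step. As a result, $P_-$ and $P_+$ no longer have to share a feedback gain.

\begin{thm}\label{thm:sf}
Let $y=x$ and assume {\rm(A1)}. If a finite-order LTI controller achieves
performance $\gamma$, then there are symmetric $P_-,P_+,Q$, a scaling $J\in\cD$ and
a matrix $\hat F$ such that
\begin{align}
\mat{\diag(P_-,J,I)-\cB_0J\cB_0^T&\cA P_-+\cB_2\hat F\\ \star&P_-}&>0,\label{sf1}\\
\cN_u^T\big(\diag(P_+,J,I)-\cA P_+\cA^T-\cB_0J\cB_0^T\big)\cN_u&>0,\label{sf2}\\
\mat{Q&B_1^T\\B_1&P_+-P_-}>0,\qquad\tr Q&<\gamma^2.\label{sf3}
\end{align}
If {\rm(A2)} also holds, then every solution of \eqref{sf1}--\eqref{sf3} yields an
LTI controller of order $n$ that achieves performance $\gamma$.
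\end{thm}

\begin{proof}
\emph{Necessity.} Write $u=F_{cl}(x,x_c)$, where $x_c$ is the controller state.
Lemma~\ref{lem:ss} gives closed-loop matrices $\cP_\pm$. Let $P_\pm$ be their
leading $n\times n$ blocks, and put $\hat F_\pm=F_{cl}\cP_\pm\mat{I&0}^T$. Deleting
the rows and columns of $x_c^+$ from the closed-loop inequalities gives
\begin{align*}
\diag(P_\pm,J,I)-\cB_0J\cB_0^T
&>\big(\mat{\cA&0}+\cB_2F_{cl}\big)\cP_\pm\big(\mat{\cA&0}+\cB_2F_{cl}\big)^T\\
&\ge(\cA P_\pm+\cB_2\hat F_\pm)P_\pm^{-1}(\cA P_\pm+\cB_2\hat F_\pm)^T.
\end{align*}
The minus sign gives \eqref{sf1}. The plus sign, compressed by $\cN_u$, gives
\eqref{sf2}. The disturbance enters the closed loop through $\mat{B_1^T&0}^T$, so
\eqref{sf3} follows from a principal submatrix of its closed-loop counterpart.

\emph{Sufficiency.} Put $F=\hat FP_-^{-1}$, $\cA_F=\cA+\cB_2F$, $\Sigma=P_+-P_-$ and
\[
\Omega=\diag(P_-,J,I)-\cA_FP_-\cA_F^T-(1+\epsilon)\cB_0J\cB_0^T.
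\]
Since $\cN_u^T\cA_F=\cN_u^T\cA$, conditions \eqref{sf1} and \eqref{sf2} give, for
small $\epsilon>0$,
\begin{equation}\label{om}
\Omega>0,\qquad\cN_u^T(\Omega+E\Sigma E^T-\cA\Sigma\cA^T)\cN_u>0.
\end{equation}
In particular $A+B_2F$ is Schur. Let $u=F_\zeta\zeta$, $\zeta'=A_\zeta\zeta$ be a
linear solution of the least-squares problem
\[
\min_{u,\zeta'}\ |\cA\zeta+\cB_2u-E\zeta'|^2_{\Omega^{-1}}+|\zeta'|^2_{\Sigma^{-1}}.
\]
By \eqref{ls2} and \eqref{ls1}, the minimum is
$|\cN_u^T\cA\zeta|^2_{(\cN_u^T(\Omega+E\Sigma E^T)\cN_u)^{-1}}$. By \eqref{om}, this
is less than $|\zeta|^2_{\Sigma^{-1}}$ for $\zeta\ne0$. So, with
$\cC=\cA+\cB_2F_\zeta-EA_\zeta$,
\begin{equation}\label{lyap}
A_\zeta^T\Sigma^{-1}A_\zeta+\cC^T\Omega^{-1}\cC<\Sigma^{-1},
\end{equation}
and $A_\zeta$ is Schur.

By (A2) there is a matrix $\Gamma$ with $\Gamma B_0=0$ and $\Gamma B_1=B_1$. Use the
controller
\[
\zeta=x_c+\Gamma x,\qquad u=F(x-\zeta)+F_\zeta\zeta,\qquad
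x_c^+=A_\zeta\zeta-\Gamma(Ax+B_2u).
\]
In the coordinates $\zeta$ and $\tilde x=x-\zeta$, the closed loop is
\[
\zeta^+=A_\zeta\zeta+B_1d,\qquad(\tilde x^+,q,e)=\cA_F\tilde x+\cB_0p+\cC\zeta.
\]
Its state matrix is block triangular and Schur. The definition of $\Omega$ and
\eqref{ls2} give
\[
|\tilde x^+|^2_{P_-^{-1}}+|q|^2_{J^{-1}}+|e|^2\le
|\tilde x|^2_{P_-^{-1}}+(1+\epsilon)^{-1}|p|^2_{J^{-1}}+|\cC\zeta|^2_{\Omega^{-1}}.
\]
On harmonic signals the $\tilde x$ terms cancel. Hence \eqref{fdi} holds with
$X=J^{-1}$ and $Y=\Phi_\zeta^*\Omega^{-1}\Phi_\zeta+\epsilon'I$, where
$\Phi_\zeta=\cC(zI-A_\zeta)^{-1}B_1$ and $\epsilon'>0$. By \eqref{lyap} and
\eqref{sf3}, $\av{\tr Y}\le\tr B_1^T\Sigma^{-1}B_1+n_d\epsilon'<\gamma^2$ for small
$\epsilon'$. Lemma~\ref{lem:fdi} completes the proof.
\end{proof}

If (A2) fails, we claim only that \eqref{sf1}--\eqref{sf3} give a lower bound on the
achievable performance.

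\section{Gain-Scheduling $\cH_2$ Output-Feedback Control}\label{sec:gs}

A \emph{scheduled controller} for \eqref{plant} has the form
\begin{equation}\label{ctrl}
\mat{x_c^+\\u\\q_c}=\cK\mat{x_c\\y\\p_c},\qquad
p_c=\diag_i(I_{l_i}\otimes\Delta_i)\,q_c,
\end{equation}
with any finite order and any multiplicities $l_i\ge0$. Let $\gamma_\star$ be the
infimum of the performance levels that such controllers achieve. Up to a
permutation, the closed loop is a system \eqref{sys} with multiplicities $m_i+l_i$.
We write its scalings $X$ in the order $(p,p_c)$.

Fix a level $N\ge0$. Let $v=(d(k),\dots,d(k-N))$ and $\xi=(d(k-1),\dots,d(k-N))$.
Define selection matrices by $d=\Pi_0v$, $\xi=\Pi_-v$ and $\xi^+=\Pi_+v$. Let the
columns of $\cN_y$ be a basis of $\ker\mat{C_2&D_{20}&D_{21}\Pi_0}$. Put
\begin{gather*}
\cB(H)=\cB_1\Pi_0+\cA H\Pi_--EH\Pi_+,\\
\cF_0=\mat{I&0&0\\0&0&\Pi_-\\0&I&0\\0&0&I},\qquad
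\cF_1=\mat{A&B_0&B_1\Pi_0\\0&0&\Pi_+\\C_0&D_{00}&D_{01}\Pi_0\\C_1&D_{10}&D_{11}\Pi_0}.
\end{gather*}
The unknowns are $L,J\in\cD$, an $n\times Nn_d$ matrix $H$, and symmetric matrices
$R,S,Z$ of sizes $n$, $n+Nn_d$ and $(N+1)n_d$. For a constant $\rho>0$, consider the
LMIs
\begin{align}
\mat{\cN_u^T\big(\diag(R,J,I)-\cA R\cA^T-\rho^{-1}\cB_0J\cB_0^T\big)\cN_u
&\cN_u^T\cB(H)\\ \star&Z}&>0,\label{gs1}\\
\cN_y^T\big(\cF_0^T\diag(S,\rho L,Z)\cF_0-\cF_1^T\diag(S,L,I)\cF_1\big)\cN_y&>0,
\label{gs2}\\
\mat{R&\mat{I&-H}\\ \star&S}>0,\qquad\mat{L&I\\I&J}&\ge0.\label{gs3}
\end{align}
Synthesis uses $\rho=1$. Other values are needed only in Section~\ref{sec:rate}.
Let $\gamma_N^2$ be the infimum of $\tr Z$ subject to \eqref{gs1}--\eqref{gs3} with
$\rho=1$.

\begin{thm}\label{thm:gs}
Some scheduled controller achieves performance $\gamma$ for the plant \eqref{plant}
if and only if, for some $N$, the LMIs \eqref{gs1}--\eqref{gs3} with $\rho=1$ have a
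solution with $\tr Z<\gamma^2$. Such a solution yields a controller of order
$n+Nn_d$ with $l_i=m_i$. Moreover,
$\gamma_0\ge\gamma_1\ge\cdots$ and $\gamma_N\to\gamma_\star$. If $\gamma_\star$ is
finite, so is $\gamma_0$.
\end{thm}

The proof compares the LMIs with the following closed-loop condition:
\begin{equation}\label{fdir}
\text{the state matrix is Schur, and }\
M^*\diag(X,I)M<\diag(\rho X,Y)\ \text{ for all }\omega.
\end{equation}

\begin{lem}\label{lem:elim}
Fix $N\ge0$ and $\rho>0$.
\begin{enumerate}
\item[(i)] If a scheduled controller satisfies \eqref{fdir} with $Y\in\cY_N$, then
\eqref{gs1}--\eqref{gs3} have a solution with $\tr Z=\av{\tr Y}$, in which $L$ and
$J$ are the leading $n_p\times n_p$ blocks of $X$ and $X^{-1}$.
\item[(ii)] For every solution of \eqref{gs1}--\eqref{gs3}, some controller of order
$n+Nn_d$ with $l_i=m_i$ satisfies \eqref{fdir} with $Y\in\cY_N$,
$\av{\tr Y}=\tr Z$ and
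\begin{equation}\label{X}
X=\mat{L&(L-J^{-1})^{1/2}\\ \star&I}.
\end{equation}
\end{enumerate}
\end{lem}

\begin{proof}
Let $\psi=(I,z^{-1}I,\dots,z^{-N}I)$. The elements of $\cY_N$ are exactly the
functions $Y=\psi^*Z\psi$ with $Z$ real symmetric, and $\av{\tr Y}=\tr Z$. Append
$\xi$ to the closed-loop state. When the state matrix is Schur, the strict
Kalman--Yakubovich--Popov lemma \cite{Ran96} says that the inequality in
\eqref{fdir} holds if and only if some symmetric $\cP$ satisfies
\begin{equation}\label{diss}
|(x^+,\xi^+,x_c^+)|_\cP^2+|(q,q_c)|_X^2+|e|^2
<|(x,\xi,x_c)|_\cP^2+\rho|(p,p_c)|_X^2+|v|_Z^2
\end{equation}
for all nonzero $(x,p,v,x_c,p_c)$. For a positive semidefinite matrix $V$ acting on
$(x,\xi)$, we also consider the open-loop inequality
\begin{equation}\label{game}
\min_u\big\{|(x^+,\xi^+)|_V^2+|q|^2_{J^{-1}}+|e|^2\big\}
<|(x,\xi)|_V^2+\rho|p|^2_{J^{-1}}+|v|_Z^2,\qquad(x,p,v)\ne0.
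\end{equation}

We make two observations. First, let $\Upsilon$ be symmetric. Add $\Upsilon$ to the
$\xi$ blocks of $\cP$, $S$ and $V$, and add
$\Pi_+^T\Upsilon\Pi_+-\Pi_-^T\Upsilon\Pi_-$ to $Z$. This \emph{shift by $\Upsilon$}
preserves \eqref{gs2}, \eqref{diss}, \eqref{game} and $\tr Z$.

Second, let $R>0$ and $V_0=\mat{I&-H}^TR^{-1}\mat{I&-H}$. Then \eqref{game} with
$V=V_0$ is equivalent to \eqref{gs1}. Indeed, with $\tilde x=x-H\xi$,
\[
(x^+-H\xi^+,q,e)=\cA\tilde x+\cB_0p+\cB(H)v+\cB_2u.
\]
By \eqref{ls1} and a Schur complement, \eqref{game} becomes
\[
\mat{\cN_u^T\diag(R,J,I)\cN_u&\cN_u^T\mat{\cA&\cB_0&\cB(H)}\\
\star&\diag(R^{-1},\rho J^{-1},Z)}>0.
\]
Eliminating the blocks $R^{-1}$ and $\rho J^{-1}$ gives \eqref{gs1}.

(i) Set $v=0$ and $(p,p_c)=0$ in \eqref{diss}. Stability shows that the $(x,x_c)$
block of $\cP$ is positive definite. After a shift by a large multiple of $I$, we
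have $\cP>0$. Let $S$ be the $(x,\xi)$ block of $\cP$, and let $V$ be the Schur
complement obtained by minimizing over $x_c$. Then $0<V\le S$. Likewise
$\min_{p_c}|(p,p_c)|_X^2=|p|^2_{J^{-1}}$, the matrices $L,J$ lie in $\cD$, and
$J^{-1}\le L$.

If $x_c$, $p_c$ and $y$ vanish, so do $x_c^+$, $u$ and $q_c$. Then \eqref{diss}
reduces to \eqref{gs2}. Choosing instead $x_c,p_c$ to minimize the right side of
\eqref{diss} gives \eqref{game}. Complete the square to write
$|(x,\xi)|_V^2=|x-H\xi|^2_{R^{-1}}+|\xi|^2_\Upsilon$, and shift by $-\Upsilon$. Now
$V=V_0\le S$, so \eqref{gs1} holds. Adding a small positive multiple of $I$ to $S$
preserves \eqref{gs2} and gives \eqref{gs3}.

(ii) For small $\epsilon>0$, the matrix $V=V_0+\diag(0,\epsilon I)$ satisfies
\eqref{game} and $0<V<S$. Define $X$ by \eqref{X}, and put
\[
\cP=\mat{S&(S-V)^{1/2}\\ \star&I}.
\]
Both matrices are positive definite, with Schur complements $J^{-1}$ and $V$, and
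$X$ has the required structure.

With $\cP$, $X$ and $Z$ fixed, a Schur complement turns \eqref{diss} into an LMI in
$\cK$. By the elimination lemma \cite{GaA94}, it is solvable if and only if both of
the following hold:
\begin{itemize}
\item \eqref{diss} holds, with $(x_c^+,u,q_c)=0$, at every nonzero vector for which
$(x_c,y,p_c)=0$;
\item at every nonzero vector, \eqref{diss} holds for some choice of $(x_c^+,u,q_c)$.
\end{itemize}
The first condition is \eqref{gs2}. The second follows from \eqref{game} if
$(x,p,v)\ne0$, and from $\cP,X>0$ otherwise. So $\cK$ exists. Setting $v=0$ and
$(p,p_c)=0$ in \eqref{diss} shows that the state matrix is Schur, and \eqref{fdir}
follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gs}]
Combine Lemma~\ref{lem:fdi} for the closed loop with Lemma~\ref{lem:elim} for
$\rho=1$. This gives the equivalence, the controller order and
$\inf_N\gamma_N=\gamma_\star$. Monotonicity follows from Lemma~\ref{lem:elim} and
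$\cY_N\subset\cY_{N+1}$. Finally, any $Y$ in \eqref{fdir} can be replaced by a large
multiple of $I$, which lies in $\cY_0$.
\end{proof}

The controllers in \cite[Theorem~2]{Wu26} are of the form \eqref{ctrl}, so every
performance level they achieve is certified at some finite $N$. A low level need not
improve on that theorem. We therefore estimate how large $N$ has to be.

\section{Convergence Rate of the Synthesis Conditions}\label{sec:rate}

Let $G_{ab}$ be the open-loop transfer matrix of \eqref{plant} from $b$ to $a$. We
use two further assumptions.
\begin{description}
\item[(A3)] Each of the following matrices has constant rank on $|z|=1$:
\[
\mat{\cA-zE&\cB_2},\qquad\mat{A-zI&B_0\\C_2&D_{20}},\qquad
\mat{A-zI&B_0&B_1\\C_2&D_{20}&D_{21}}.
\]
\item[(A4)] For every nonzero $D$ in the closure of $\cD$, the normal ranks satisfy
\[
\rank\mat{G_{yd}\\DG_{qd}}>\rank G_{yd},\qquad
\rank\mat{G_{eu}&G_{ep}D}>\rank G_{eu}.
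\]
\end{description}
Assumption (A3) excludes invariant zeros on the unit circle. Assumption (A4) says
that each uncertainty channel is excited by some disturbance that $y$ does not see,
and affects $e$ in some way that $u$ cannot cancel. It is used only to bound the
scalings.

\begin{thm}\label{thm:rate}
Assume {\rm(A3)}, {\rm(A4)} and $\gamma_\star<\infty$. There is a constant $C$,
depending on the plant and the uncertainty structure, such that
\[
0\le\gamma_N^2-\gamma_\star^2\le C/N^2\qquad(N\ge1).
\]
In particular, controllers of order $O(\epsilon^{-1/2})$ come within $\epsilon$ of
$\gamma_\star^2$.
\end{thm}

The idea is to average a nearly optimal closed loop over small frequency shifts. A
shifted closed loop is no longer achievable for the given plant, so we correct it on
both sides. The correction on the input side is chosen triangular. This makes the
error depend on $Y$ only through its mean trace.

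\begin{lem}\label{lem:smooth}
Assume {\rm(A3)}. Let $\mathcal X$ be a compact set of positive definite closed-loop
scalings for $l_i=m_i$. There are $c>0$ and $N_0$ with the following property. Let
$N\ge N_0$, $X\in\mathcal X$ and $\frac12\le\rho\le1$. If a controller satisfies
\eqref{fdir} with $(\rho,X,Y)$, where $Y\in\bigcup_{N'}\cY_{N'}$, then another
controller satisfies \eqref{fdir} with $((1+cN^{-2})\rho,X,Y')$, where
\[
Y'\in\cY_N,\qquad\av{\tr Y'}\le(1+cN^{-2})\av{\tr Y}+cN^{-2}.
\]
\end{lem}

\begin{proof}
We may assume that a stabilizing controller exists. Regard $(u,q_c)$ as the control
input and $(y,p_c)$ as the measurement. By the Youla parametrization \cite{Vid85},
the internally stable closed loops are $M=T_1+T_2\cQ T_3$, where $\cQ$ ranges over
the stable proper real rational matrices. Take the usual observer-based factors.
State feedback and output injection preserve the ranks in (A3). Hence $T_2$, the
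$(p,p_c)$ columns of $T_3$, and $T_3$ all have constant rank on the circle.

The stable proper rational functions form a principal ideal domain \cite{Vid85}. We
can therefore compress the columns of $T_2$ and the rows of $T_3$ by unimodular
factors, absorb these in $\cQ$, and delete zero columns and rows. After this, $T_2$
has full column rank on the circle, and
\[
T_3=\mat{T_{31}&T_{32}\\0&T_{33}},
\]
where the columns are split into $(p,p_c)$ and $d$, and $T_{31},T_{33}$ have full
row rank on the circle. A common denominator of $T_{33}$, written in powers of
$z^{-1}$, is a unit of the ring. So we may also assume that $T_{33}$ is a polynomial
in $z^{-1}$, of degree $n_0$ say. On the circle, $T_2$ has a smooth left inverse
$T_2^\dagger$, and $T_3$ has the smooth right inverse
\[
T_3^r=\mat{T_{31}^\dagger&-T_{31}^\dagger T_{32}T_{33}^\dagger\\0&T_{33}^\dagger},
\]
where $\dagger$ denotes the pseudoinverse.

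Write $f^\theta(\omega)=f(\omega+\theta)$, and define
\[
V_\theta=I+(T_2-T_2^\theta)(T_2^\dagger)^\theta,\qquad
U_\theta=I+(T_3^r)^\theta(T_3-T_3^\theta).
\]
These functions need not be causal. They are smooth in $(\omega,\theta)$, equal $I$
at $\theta=0$, and satisfy $V_\theta T_2^\theta=T_2$ and $T_3^\theta U_\theta=T_3$.
The last block row of $U_\theta$ is $\mat{0&W_\theta}$, where
$W_\theta=I+(T_{33}^\dagger)^\theta(T_{33}-T_{33}^\theta)$.

Let $\mathbb E$ denote the average over $\theta\in[-\pi,\pi]$ with the Jackson
density
\[
\chi(\theta)\propto\left(\frac{\sin(m\theta/2)}{\sin(\theta/2)}\right)^4,\qquad
m=\lfloor(N-n_0)/2\rfloor.
\]
It is an even trigonometric polynomial of degree at most $N-n_0$, and
$\mathbb E\theta^2=O(N^{-2})$. Taylor's formula gives, for every smooth $f$,
\begin{equation}\label{taylor}
\|\mathbb Ef(\theta)-f(0)\|\le O(N^{-2})\sup\|f''\|.
\end{equation}
All $O(N^{-2})$ terms below are uniform in $\omega$, $X$ and $\rho$, and do not
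depend on $\cQ$ or $Y$.

The function $\cQ'=\mathbb E\cQ^\theta$ is a real polynomial in $z^{-1}$. Hence
$M'=T_1+T_2\cQ'T_3$ is an internally stable closed loop. Since
$V_\theta M^\theta U_\theta=V_\theta T_1^\theta U_\theta+T_2\cQ^\theta T_3$,
estimate \eqref{taylor} gives
\begin{equation}\label{Mp}
M'=\mathbb E[V_\theta M^\theta U_\theta]+O(N^{-2}).
\end{equation}

Next put $\bar Y=\mathbb E[W_\theta^*Y^\theta W_\theta]$, and change the integration
variable to $\phi=\omega+\theta$. The integrand then depends on $\omega$ only through
$\chi(\phi-\omega)$, $T_{33}(\omega)$ and $T_{33}(\omega)^*$. So $\bar Y$ is a
trigonometric polynomial of degree at most $N$. Its coefficients are real by
conjugate symmetry, so $\bar Y\in\cY_N$. Since $Y>0$ by \eqref{fdir}, estimate
\eqref{taylor} also gives
\begin{equation}\label{Yp}
\av{\tr\bar Y}=\frac1{2\pi}\int_0^{2\pi}\tr\Big(Y(\phi)\,
\mathbb E\big[(W_\theta W_\theta^*)(\phi-\theta)\big]\Big)d\phi
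\le\big(1+O(N^{-2})\big)\av{\tr Y}.
\end{equation}

Let $\Xi=\diag(X^{-1},I)$. By \eqref{fdir},
\[
\mat{\Xi&M^\theta\\ \star&\diag(\rho X,Y^\theta)}>0.
\]
Multiply by $\diag(V_\theta,U_\theta^*)$ on the left and by its adjoint on the right,
and average. The form of the last block row of $U_\theta$ gives
\[
\mat{\mathbb E[V_\theta\Xi V_\theta^*]&\mathbb E[V_\theta M^\theta U_\theta]\\
\star&\mathbb E[U_\theta^*\diag(\rho X,0)U_\theta]+\diag(0,\bar Y)}\ge0.
\]
Apply \eqref{taylor} to the two diagonal averages and \eqref{Mp} to the remaining
one. The matrices $\Xi$ and $\rho X$ are uniformly positive definite. Hence, for a
suitable constant $c_1$ and $\epsilon=c_1N^{-2}$,
\[
\mat{(1+\epsilon)\Xi&M'\\ \star&\diag\big((1+\epsilon)\rho X,\bar Y+\epsilon I\big)}>0.
\]
This is \eqref{fdir} for $M'$, with $(1+\epsilon)^2\rho$ in place of $\rho$ and
$Y'=(1+\epsilon)(\bar Y+\epsilon I)$. Together with \eqref{Yp}, it proves the lemma
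for large enough $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
\emph{Step 1: the scalings are bounded.} Consider a solution of
\eqref{gs1}--\eqref{gs3}, at any level, with $\rho=1$ and $\tr Z\le\gamma_0^2+1$.
Take the controller of Lemma~\ref{lem:elim}(ii). The following two facts hold at all
but finitely many frequencies.

If $G_{yd}d=0$, the input $(0,0,d)$ produces $q=G_{qd}d$ and $q_c=0$. So
\eqref{fdir} gives $|G_{qd}d|_L^2\le|d|_Y^2$.

Let $M_e$ be the block of $M$ from $(p,p_c)$ to $e$. By \eqref{fdir},
$M_eX^{-1}M_e^*<I$. If $G_{eu}^*a=0$, then $M_e^*a=(G_{ep}^*a,0)$. So
$|G_{ep}^*a|_J^2\le|a|^2$.

Fix a closed arc $\mathcal I$ on which the plant has no poles and $G_{yd},G_{eu}$
have constant rank. Let $O_y,O_u$ be the orthogonal projectors onto $\ker G_{yd}$ and
$\ker G_{eu}^*$. The two facts give
\[
\int_{\mathcal I}\tr(LG_{qd}O_yG_{qd}^*)\frac{d\omega}{2\pi}\le\gamma_0^2+1,\qquad
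\int_{\mathcal I}\tr(JG_{ep}^*O_uG_{ep})\frac{d\omega}{2\pi}\le n_e.
\]
The left sides are fixed linear functionals of $L$ and $J$. If one of them vanished
at a nonzero $D$ in the closure of $\cD$, then $DG_{qd}O_y$ or $O_uG_{ep}D$ would
vanish on $\mathcal I$. This contradicts (A4). Both functionals are therefore bounded
below on that cone by a positive multiple of the norm. Using also $L\ge J^{-1}$, we
obtain $\kappa\ge1$, independent of the level and the solution, with
$\kappa^{-1}I\le L,J\le\kappa I$.

\emph{Step 2: creating a margin.} Fix a level-$0$ solution with $\rho=1$ and
$\tr Z_0\le\gamma_0^2+1$. By strictness it remains a solution for some $\rho_0<1$.
Let $s_1$ be any solution, at any level, with $\rho=1$ and
$\tr Z_1\le\gamma_0^2+1$. By Lemma~\ref{lem:elim}, the fixed solution yields a
solution $s_0$ at the level of $s_1$ with the same $\rho_0$, $L_0$, $J_0$ and
$\tr Z_0$.

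Put $\beta=(1-\rho_0)/\kappa^2$. For $0\le t\le1$, let $L,J$ be the scalings of
$(1-t)s_1+ts_0$. Step 1 gives
\[
(1-t)L_1+t\rho_0L_0\le(1-\beta t)L\le\frac{L}{1+\beta t},\qquad
(1-t)J_1+t\rho_0^{-1}J_0\ge(1+\beta t)J.
\]
Hence $(1-t)s_1+ts_0$ solves \eqref{gs1}--\eqref{gs3} with
$\rho=1/(1+\beta t)\in[\frac12,1]$.

\emph{Step 3: lowering the level.} The matrices \eqref{X} with
$\kappa^{-1}I\le L,J\le\kappa I$ and $L\ge J^{-1}$ form a compact set $\mathcal X$.
Take $c$ from Lemma~\ref{lem:smooth}. For large $N$, choose $t=c/(\beta N^2)\le1$, so
that $(1+cN^{-2})\rho=1$. Apply Lemma~\ref{lem:elim}(ii), then
Lemma~\ref{lem:smooth}, then Lemma~\ref{lem:elim}(i). We obtain
\[
\gamma_N^2\le(1+cN^{-2})\big((1-t)\tr Z_1+t\tr Z_0\big)+cN^{-2}.
\]
No constant depends on $s_1$. By Theorem~\ref{thm:gs} we may let
$\tr Z_1\to\gamma_\star^2$, which proves the bound for large $N$. Enlarging $C$
covers the remaining $N$, since $\gamma_N\le\gamma_0<\infty$.
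\end{proof}

\section{Illustrative Examples}\label{sec:ex}

Both examples are solved analytically. The first measures the loss caused by a common
slack variable. The second shows that Theorem~\ref{thm:rate} is sharp.

\subsection{A Slow First-Order System}

Let $x^+=ax+d$ and $e=y=x$, where $0<a<1$, and let all other plant matrices be zero.
The optimal squared norm is $\gamma_\star^2=1/(1-a^2)$. Theorem~\ref{thm:sf} returns
this value, and the levels of Theorem~\ref{thm:gs} converge to it.

The LMIs of both theorems of \cite{Wu26} contain the principal submatrices
\[
\mat{2s-t_\pm&as&s\\as&t_\pm&0\\s&0&1}>0,\qquad\mat{Q&1\\1&t_+-t_-}>0,
\]
with $Q<\gamma^2$. In the notation of that paper, $(s,t_\pm)$ is $(V,P_\pm)$ in its
Theorem~1 and $(S,(T_\pm)_{11})$ in its Theorem~2. The first inequality places both
$t_\pm>0$ between the roots of $t^2-s(2-s)t+a^2s^2$. Hence $0<s<2(1-a)$ and
\[
t_+-t_-<s\sqrt{(2-s)^2-4a^2}<4(1-a)\sqrt{1-a^2}.
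\]
Every $\gamma$ certified by either theorem therefore satisfies
\[
\frac{\gamma^2}{\gamma_\star^2}>\frac14\sqrt{\frac{1+a}{1-a}},
\]
and the right side tends to infinity as $a\to1$.

\subsection{A Prediction Problem}

Let $\Delta$ be one full $2\times2$ block, and consider
\begin{equation}\label{pred}
\begin{gathered}
x_1^+=d_1,\qquad x_2^+=d_1-x_1,\qquad x_3^+=x_2,\qquad x_4^+=d_2,\\
q=(x_4,0),\qquad e=(x_2+u,\,p_2),\qquad y=x_3+p_1.
\end{gathered}
\end{equation}
The controller has to predict $x_2$ from its corrupted past values.

\begin{thm}\label{thm:ex}
The plant \eqref{pred} satisfies {\rm(A3)} and {\rm(A4)}, and
\[
\gamma_\star^2=1+\frac{16}{\pi^2},\qquad
\gamma_N^2\ge1+\left(\frac4\pi+\frac1{648\pi^3N^2}\right)^2\quad(N\ge1).
\]
\end{thm}

\begin{proof}
The matrix $A$ is nilpotent, and the entries $u\to e_1$ and $p_1\to y$ equal one. This
gives (A3). The input $d_2$ reaches $q$ but not $y$, and $e_2$ is reached by $p_2$ but
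not by $u$. This gives (A4).

We have $x_2=gd_1$ with $g=z^{-1}(1-z^{-1})$. Thus $|g|=2|\sin(\omega/2)|$,
$\av{|g|^2}=2$, and $\mu:=\av{|g|}=4/\pi$. Since $B_2=0$, the closed-loop state matrix
is Schur exactly when that of the controller is. Write the controller's entry
$y\to u$ as $zT$, with $T$ stable and strictly proper. For $p_c=0$ we have
$e_1=(1+T)gd_1+zTp_1$. For a scalar function $Y_0$, the inequality
\begin{equation}\label{scal}
|(1+T)gd_1+zTp_1|^2<|p_1|^2+Y_0|d_1|^2\quad\text{for all }(p_1,d_1)\ne0
\end{equation}
holds if and only if
\begin{equation}\label{pr}
Y_0>0,\qquad|T|<1,\qquad
\frac{|g|^2}{Y_0}<\frac{1-|T|^2}{|1+T|^2}=\operatorname{Re}\frac{1-T}{1+T}.
\end{equation}

\emph{Upper bound.} Let $h>0$ be an even trigonometric polynomial with $\av h=1$. Let
$f$ be the real polynomial in $z^{-1}$ with $\operatorname{Re}f=h$ on the circle. Then
$f(\infty)=1$ and $\operatorname{Re}f>0$ for $|z|\ge1$. So $T=(1-f)/(1+f)$ is stable
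and strictly proper, and \eqref{pr} holds with $Y_0=|g|^2/h+\epsilon$. The LTI
controller $u=zTy$ therefore satisfies \eqref{fdi} with $X=(1+\epsilon)I$ and
$Y=\diag(Y_0,1+2\epsilon)$. Let $h$ tend uniformly to $(|g|+\epsilon)/(\mu+\epsilon)$,
and then let $\epsilon\to0$. This gives $\gamma_\star^2\le1+\mu^2$.

\emph{Lower bound.} Take a solution at level $N\ge1$ and the controller of
Lemma~\ref{lem:elim}(ii). Here $L=\lambda I_2$. Testing \eqref{fdir} with the input
$p_2$ alone, and then with $d_2$ alone, gives $1<\lambda<Y_{22}$. Testing it with
$(p_1,d_1)$ gives $|e_1|^2<\lambda|p_1|^2+Y_{11}|d_1|^2$. Apply the convexity of
$|\cdot|^2$ to $\lambda^{-1}e_1+(1-\lambda^{-1})gd_1$. It shows that \eqref{scal} holds
with $T/\lambda$ in place of $T$ and
\[
Y_0=\lambda^{-1}Y_{11}+(1-\lambda^{-1})|g|^2,
\]
which has degree at most $N$. The last expression in \eqref{pr} has mean one, by the
mean value property at $z=\infty$. Hence $\av{|g|^2/Y_0}\le1$.

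Let $\varphi$ be real, with $|\varphi|\le1$, and orthogonal to all trigonometric
polynomials of degree at most $N$. The Cauchy--Schwarz inequality and
$\sqrt{1+\varphi}\ge1+\varphi/2-\varphi^2/2$ give
\begin{equation}\label{cs}
\av{Y_0}^{1/2}=\av{Y_0(1+\varphi)}^{1/2}\ge\av{|g|\sqrt{1+\varphi}}
\ge\mu+\tfrac12\av{|g|\varphi}-\tfrac12\av{|g|\varphi^2}.
\end{equation}
Choose
\[
\varphi=-tF_N(\omega)\cos(2N\omega),\qquad
F_N=\left(\frac{\sin(N\omega/2)}{N\sin(\omega/2)}\right)^2,\qquad t=\frac1{18\pi^2}.
\]
The function $F_N\cos(2N\omega)$ is a convex combination of the functions
$\cos k\omega$ with $N<k<3N$. Since $\av{|g|\cos k\omega}=-4/(\pi(4k^2-1))$, we get
$\av{|g|\varphi}\ge t/(9\pi N^2)$. On $[-\pi,\pi]$ we have $|g|\le|\omega|$ and
$F_N\le\min\{1,\pi^2/(N\omega)^2\}$. These give $\av{|g|\varphi^2}\le\pi t^2/N^2$. So
\eqref{cs} yields $\av{Y_0}^{1/2}\ge\mu+1/(648\pi^3N^2)>1$. Finally,
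\[
\tr Z=\av{Y_{11}+Y_{22}}>2+\lambda(\av{Y_0}-1)>1+\av{Y_0}.
\]
This is the bound on $\gamma_N$. Letting $N\to\infty$ in Theorem~\ref{thm:gs} gives
$\gamma_\star^2\ge1+\mu^2$.
\end{proof}

For this plant, $\gamma_N^2-\gamma_\star^2$ is thus of exact order $N^{-2}$. The
example also explains why a hierarchy is needed. Consider any finite system of matrix
inequalities whose entries are polynomials, with rational coefficients, in the plant
data, the unknowns and $\gamma$. The conditions of \cite{Wu26} are of this kind. For
the integer data \eqref{pred}, the Tarski--Seidenberg theorem shows that the infimum of
the feasible $\gamma>0$ is algebraic or infinite. It cannot equal $\gamma_\star$, which
is transcendental.

\section{Conclusion}\label{sec:conc}

For the set-based $\cH_2$ norm and time-varying operator uncertainty, the LMIs
\eqref{gs1}--\eqref{gs3} characterize the optimal performance of gain-scheduled LFT
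controllers. For feasible problems satisfying (A3) and (A4), their error is
$O(N^{-2})$, and this exponent is the best possible. Under (A1) and (A2), robust state
feedback reduces exactly to the finite system \eqref{sf1}--\eqref{sf3}.

We have not settled robust state feedback without (A2), or the convergence rate when
(A3) or (A4) fails. It would also be useful to know how much the controller order can
be reduced by replacing the delay line with a filter adapted to the plant.

\end{document}
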